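# A Short Proof that Small Decision Tree Learning Is Fixed-Parameter Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordyniak and Szeider (2021) proved that learning a decision tree (DT) of smallest size or depth is fixed-parameter tractable in three combined parameters: the size or depth, the maximum domain size, and the maximum number of features in which a positive and a negative example differ. We give a short, self-contained proof of their theorem. It starts from a tree whose tests are all constant and fills in the tests one at a time, guided by a single reference example. The shape of the tree never changes, and so correctness follows from comparing two root-to-leaf paths. A second short argument removes the domain size from the parameter, which recovers a theorem of Eiben et al. (2023).

## 1 Introduction

Decision trees are popular classifiers, largely because a small tree can be read and checked by a person. Finding a smallest tree that agrees with given data is NP-hard (Hyafil and Rivest 1976). Ordyniak and Szeider (2021) therefore examined the parameterized complexity of the following two problems.

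MINIMUM DECISION TREE SIZE (DTS): given positive and negative examples over integer-valued features and a number $s$, find a decision tree with at most $s$ threshold tests that classifies all examples correctly, or report that there is none.

MINIMUM DECISION TREE DEPTH (DTD): the same task, with a bound $d$ on the number of tests along each root-to-leaf path in place of the bound $s$.

Besides the *solution size* ($s$ or $d$), they considered two parameters. The *maximum domain size* $D=D_{\max}$ is the largest number of values taken by one feature. The *maximum difference* $\delta=\delta_{\max}$ is the largest number of features in which a positive and a negative example differ. Their main result (their Theorem 8) is that DTS and DTD are fixed-parameter tractable in these three parameters combined. The proof enumerates minimal support sets, enlarges them by means of useful sets and branching sets, and finds thresholds by a recursive binary search. Eiben et al. (2023) developed this approach further and showed that the parameter $D$ can be dropped.

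The simplest earlier proofs known to us use the *witness trees* of Komusiewicz et al. (2023). This method was extended to other models by Ordyniak et al. (2024) and made faster by Staus et al. (2025). It grows a tree from a single leaf and stores a witness example at every leaf. When an example is misclassified, a new test separating it from the witness of its leaf is inserted, possibly above existing tests. The proof must therefore define when one annotated tree extends another, and show that a solution remains reachable when the misclassified examples dictate the order of insertion. Komusiewicz et al. do this with a reordering lemma that is proved by case analysis.

Our proof (Theorem 2) needs no support sets, leaf annotations, insertions, or reordering. We guess the shape of the solution at the outset and fix one example $z$. *A test that is not yet known sends every example in the direction in which the true test would send $z$.* Guessing this direction costs one bit per test, and it makes sense even for tests that $z$ never reaches. If an example $e$ is now misclassified, then some unknown test must separate $e$ from $z$. There are at most $2\delta D$ candidates for such a test, and we branch over them.

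Constant tests also give a short proof of the stronger theorem of Eiben et al. (Theorem 4). Table 1 compares the proofs and their run-times. Theorem 2 improves on the original run-time, but not on that of witness trees.

| Proof | Main ingredients | Parameter dependence for DTS |
|---|---|---|
| Ordyniak and Szeider (2021) | support sets, useful sets, branching sets, threshold search | $D^{O(s^2)}\delta^{O(s)}$ |
| Komusiewicz et al. (2023, full version) | a witness per leaf, node insertion, reordering lemma | $(\delta Ds)^s$ |
| Staus et al. (2025) | witness trees with subset constraints | $(\delta D\log s)^s$ |
| Theorem 2 | constant tests, one reference example | $(32\delta Ds)^s$ |
| Theorem 4 | constant tests, threshold search with certificates | $2^{O(s)}(\delta s^2)^s$ |

Table 1: Proofs of fixed-parameter tractability. Polynomial factors are omitted.

Several of our ingredients are borrowed, although we prove everything that we use. Enumerating tree shapes, comparing all examples with one fixed example, and binary search for thresholds appear in Ordyniak and Szeider (2021, Lemmas 5, 13, and 6). The binary search was developed further by Kobourov et al. (2023). Branching on the tests that separate a misclassified example from another example is the idea of Komusiewicz et al. (2023). Trees of fixed structure with dummy tests are used for hardness proofs by Harviainen, Sommer, and Sorge (2025). For large domains, Eiben et al. (2023) already take new features from a small pool of examples computed for a partially specified tree. Our contribution is to use constant tests as stand-ins for the unknown tests, so that the current tree can be compared with a solution node by node throughout the search.

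## 2 Preliminaries

**Classification problems.** An *example* is a map $e:F\to\mathbb Z$, where $F$ is a finite set of *features*. A *classification instance* (CI) is a finite set $E=E^+\uplus E^-$ of *positive* and *negative* examples over the same set $F$. The parameters $D$ and $\delta$ are defined as in the introduction, and the input size is $\|E\|=|E|(|F|+1)\log D$. Logarithms are to base 2. We assume that $E^+$ and $E^-$ are both non-empty, since otherwise a single leaf is optimal. Thus $\delta\ge1$ and $2\le D\le |E|$.

Only the order of the values of a feature matters for threshold tests. We therefore encode each value by its rank, so that all values lie in $\{1,\dots,D\}$ and only the thresholds $0,\dots,D$ are needed.

**Decision trees.** A *cut* is a pair $(f,t)$ with $f\in F$ and $t\in\{0,\dots,D\}$. It sends an example $e$ *left* if $e(f)\le t$ and *right* otherwise. In particular, threshold $0$ sends every example right and threshold $D$ sends every example left. A cut *separates* two examples if it sends them in different directions. For $X\subseteq E$, we write $X[f\le t]$ and $X[f>t]$ for the sets of examples in $X$ that are sent left and right.

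A *decision tree* (DT) is a rooted tree in which each inner node, called a *test*, carries a cut and has a left and a right child, and each leaf is labeled positive or negative. Following the cuts from the root takes an example along its *path* to a leaf. The example is *misclassified* if the label of that leaf is not its class. A DT *classifies* $X\subseteq E$, or is a DT *for* $X$, if it misclassifies no example in $X$. Its *size* is its number of tests, and its *depth* is the largest number of tests on a root-to-leaf path.

We treat both problems at once. Given $E$ and integers $s,d\ge1$, a *solution* is a DT for $E$ of size at most $s$ and depth at most $d$. Then DTS is the case $d=s$, and DTD is the case $s=2^d-1$. Trying the bounds in increasing order yields a DT of minimum size or depth.

**Observation 1.** *Any two examples of $E$ differ in at most $2\delta$ features, and hence are separated by at most $2\delta D$ cuts.*

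*Proof.* Examples of different classes differ in at most $\delta$ features. Two examples of the same class each differ in at most $\delta$ features from a fixed example of the other class. A separating cut consists of a feature in which the two examples differ and a threshold in $\{1,\dots,D-1\}$. □

### 2.1 Parameterized Complexity

A problem is *fixed-parameter tractable* parameterized by $k$ if it can be solved in time $g(k)\|E\|^{O(1)}$ for a computable function $g$ (Downey and Fellows 2013). Our explicit run-times refer to the unit-cost RAM.

## 3 Algorithms

Subsection 3.1 contains the complete proof of the theorem of Ordyniak and Szeider. Subsection 3.2 is independent of it and proves the stronger result for unbounded domains. Throughout, $f_0$ is an arbitrary fixed feature.

### 3.1 An Algorithm for Instances with Small Domain

**Theorem 2.** *Given a CI $E$ and integers $s,d\ge1$, one can find a solution, or decide that none exists, in time $O((32d\delta D)^s\,s\,\|E\|)$. In particular, DTS and DTD are fixed-parameter tractable parameterized by $D+\delta+s$ and $D+\delta+d$, respectively.*

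We call the two constant cuts $(f_0,0)$ and $(f_0,D)$ *blank*. A test is blank if its cut is blank, and a DT is blank if all its tests are.

Fix any example $z\in E$. A *draft* of a DT $T^*$ is obtained by choosing any set of its tests and replacing the cut of each by the blank cut that sends $z$ in the same direction. The following lemma is the only structural fact we need.

**Lemma 3.** *Let $T^*$ be a DT for $E$, and let $T$ be a draft of $T^*$ that misclassifies $e\in E$. Then the path of $e$ in $T$ contains a blank test whose cut in $T^*$ separates $e$ from $z$.*

*Proof.* The example $e$ reaches different leaves in $T$ and $T^*$, so its two paths part at some test $v$. The cut of $v$ must have been replaced, so $v$ is blank in $T$ and sends $e$ in the direction in which the original cut sends $z$. The original cut sends $e$ in the other direction. □

*Proof of Theorem 2.* We run Algorithm 1 on every blank DT of size at most $s$ and depth at most $d$. If no run produces an output, we report that there is no solution.

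**Algorithm 1** Filling in blank tests.

**Input:** a DT $T$ (the CI $E$ and the example $z$ are global)
**Output:** a DT for $E$ of the same shape as $T$, or nothing

```
1: function FILL(T)
2:    if T classifies E then output T and halt
3:    e ← any example misclassified by T
4:    for each blank test v on the path of e in T do
5:       for each cut c that separates e from z do
6:          FILL(T with the cut of v replaced by c)
```

The shape of the tree never changes, so every output is a solution. A separating cut is not blank, so each recursive call has one blank test fewer, and the recursion depth is at most $s$.

Suppose that a solution $T^*$ exists but nothing is output. Replacing all cuts of $T^*$ gives a blank draft, on which FILL is called. By Lemma 3, every call on a draft of $T^*$ restores a cut of $T^*$ in one of its branches, and so makes another call on a draft of $T^*$. This gives an infinite chain of calls, a contradiction.

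It remains to bound the run-time. Listing the nodes in preorder encodes a blank DT as a word of length at most $2s+1$ over four letters, namely two blank cuts and two leaf labels. Hence there are $O(16^s)$ initial calls, and we can list them by running through these words. By Observation 1, each call has at most $2d\delta D$ branches, so there are $O(16^s(2d\delta D)^s)$ calls in total. Each takes time $O(s\|E\|)$, where the construction of a tree is charged to the call that receives it. □

### 3.2 An Algorithm for Instances with Large Domain

The factor $D$ in Theorem 2 comes from guessing thresholds. We now guess only the features and compute the thresholds. The tractability statement below is due to Eiben et al. (2023).

**Theorem 4.** *Given a CI $E$ and integers $s,d\ge1$, one can find a solution, or decide that none exists, in time $2^{O(s)}(\delta s^2)^s\|E\|^{1+o(1)}$. In particular, DTS and DTD are fixed-parameter tractable parameterized by $\delta+s$ and $\delta+d$, respectively.*

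A *pattern* is a DT whose thresholds have been erased, so that its features and leaf labels remain. A pattern *fits* $X\subseteq E$ if some choice of thresholds makes it a DT for $X$. A set that it does not fit is an *obstruction* for it. A small obstruction will play the role of the misclassified example. The next lemma shows that the binary search of Ordyniak and Szeider can be made to return one whenever it fails.

**Lemma 5.** *Given a pattern $P$ with $\ell$ leaves and a set $X\subseteq E$, one can compute in time $2^{O(\ell)}|E|^{1+o(1)}$ either thresholds that make $P$ a DT for $X$, or an obstruction $W\subseteq X$ for $P$ with $|W|\le\ell$.*

*Proof.* We use recursion on $P$. If $P$ is a leaf, then either it classifies $X$ or a single misclassified example forms an obstruction. Otherwise, let $f$ be the feature at the root, and let $L$ and $R$ be the left and right subpatterns. By left-right symmetry, we may assume that $L$ has at most $\ell/2$ leaves.

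The sets $X[f\le t]$ grow with $t$, and $L$ fits $X[f\le0]=\emptyset$. Binary search, using at most $b=\lceil\log(D+1)\rceil$ recursive calls on $L$, therefore finds the largest $t\le D$ such that $L$ fits $X[f\le t]$, together with thresholds for $L$. If $t=D$, we give the root the threshold $D$, choose the thresholds in $R$ arbitrarily, and are done. Otherwise, the search has also returned an obstruction $W_L\subseteq X[f\le t+1]$ for $L$.

We then make one recursive call on $R$ and $X[f>t]$. If it returns thresholds, we give the root the threshold $t$ and are done. Otherwise, it returns an obstruction $W_R\subseteq X[f>t]$ for $R$. Every root threshold greater than $t$ sends all of $W_L$ into $L$, and every other root threshold sends all of $W_R$ into $R$. Hence $W_L\cup W_R$ is an obstruction for $P$. By induction, it has at most $\ell$ elements.

Each call makes at most $b$ calls on its smaller subpattern and at most one on the other. A path from the root enters a smaller subpattern at most $\log\ell$ times. Thus each of the $2\ell-1$ nodes receives at most $b^{\log\ell}$ calls. A call costs $O(|E|+\ell)$, including the construction of its input and output. Since $D\le|E|$, the stated run-time follows from
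$$b^{\log\ell}\le 2^{(\log\ell)^2+(\log b)^2}\le2^{O(\ell)}|E|^{o(1)}.\qquad\square$$

*Proof of Theorem 4.* We run Algorithm 2 with $k=s$ on every pattern of size at most $s$ and depth at most $d$ in which all tests have the feature $f_0$. If no run produces an output, we report that there is no solution.

**Algorithm 2** Repairing the features of a pattern.

**Input:** a pattern $P$ and an integer $k\ge0$ (the CI $E$ is global)
**Output:** a DT for $E$ of the same shape as $P$, or nothing

```
1: function REPAIR(P, k)
2:    apply Lemma 5 to P and E
3:    if it returns thresholds then output the resulting DT and halt
4:    W ← the obstruction that it returns
5:    if k = 0 then return
6:    for each test v of P do
7:       for each feature f that is not constant on W do
8:          REPAIR(P with the feature of v replaced by f, k − 1)
```

Every output is a solution. Conversely, let $T^*$ be a solution. As in the CLOSEST STRING algorithm of Gramm, Niedermeier, and Rossmanith (2003), we show that some branch reduces the distance to $T^*$. Let $P$ be a pattern with the same shape and leaf labels as $T^*$, and call a test *wrong* if its features in $P$ and $T^*$ differ.

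We claim that if $W\subseteq E$ is an obstruction for $P$, then at some wrong test the feature of $T^*$ is not constant on $W$. Suppose not. Then at each wrong test the cut of $T^*$ sends all of $W$ in one direction, which we imitate in $P$ with the threshold $0$ or $D$. At all other tests we copy the threshold of $T^*$. Every example of $W$ now has the same path as in $T^*$, so $P$ fits $W$, a contradiction.

By the claim, if $P$ has at most $k$ wrong tests and REPAIR$(P,k)$ passes Line 3, then $k>0$ and one of the branches has at most $k-1$ wrong tests. One initial pattern has the shape and leaf labels of $T^*$, and it has at most $s$ wrong tests. By induction on $k$, the algorithm outputs a solution.

There are $2^{O(s)}$ initial patterns, because each is encoded in preorder by a word of length at most $2s+1$ over three letters. Each obstruction $W$ has at most $s+1$ examples. Applying Observation 1 to one of them and each of the others shows that at most $2\delta s$ features are not constant on $W$. Hence each call has at most $2\delta s^2$ branches. The recursion depth is at most $s$, and by Lemma 5 each call takes time $2^{O(s)}\|E\|^{1+o(1)}$. □

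## 4 Conclusion

We have derived the theorem of Ordyniak and Szeider, for size and depth together, from one fact: if every unknown test treats all examples as it treats $z$, then every error exposes an unknown test that separates the misclassified example from $z$. Replacing the misclassified example by an obstruction of at most $s+1$ examples removes the domain size from the parameter.

Both algorithms pay a factor of up to $s^{O(s)}$ for choosing which test to change next. We do not know whether this can be avoided, that is, whether DTS can be solved in time $(2\delta)^{O(s)}\|E\|^{O(1)}$.
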